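# On the Corner Points of the Capacity Region of a Weak Semi-Deterministic Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a corner point of a two-user interference channel, one user sends at its single-user capacity and the other sends as fast as it then can. On the weak Gaussian channel, Han–Kobayashi (HK) coding attains these points, and one receiver decodes both messages. Sason proposed extending the study of corner points to the semi-deterministic channels of Telatar and Tse. This paper treats the weak channels of that class with finite alphabets. With one user held exactly at capacity, the single-letter HK region always gives the other user at least a fraction $1-1/e$ of its corner rate, and this constant is best possible. The loss is also at most the Telatar–Tse gap. An explicit family over $\mathbb F_q$ shows that this additive bound has the right order: a two-letter linear code beats the HK region at the corner by at least $\frac1{16}\log q-2$ bits, and a gap of order $\log q$ persists when both users back off. Without the weakness assumption, no positive fraction is guaranteed.

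## 1. Introduction

We begin with the model of Telatar and Tse [2] (see also [3, Chapter 6]). The inputs $X_1,X_2$ pass independently through memoryless channels $p(t_1|x_1)$ and $p(t_2|x_2)$, which produce interference signals $T_1,T_2$. The receivers observe

$$Y_1=f_1(X_1,T_2),\qquad Y_2=f_2(X_2,T_1),$$

where $f_k(x_k,\cdot)$ is one-to-one for every $x_k$. Such a channel is called *semi-deterministic*. Independent inputs satisfy

$$I(X_1^n;Y_1^n)=H(Y_1^n)-H(T_2^n),\qquad I(X_2^n;Y_2^n)=H(Y_2^n)-H(T_1^n).\tag{1}$$

We call the channel *weak* if, for each $x_2$, the channel $p(t_1|x_1)$ is a stochastically degraded version of $p(y_1|x_1,x_2)$, and the same holds with the users interchanged. The Gaussian channel in standard form has this structure, with $T_1=\sqrt{a_{21}}X_1+Z_2$ and $T_2=\sqrt{a_{12}}X_2+Z_1$. It is weak in this sense when $a_{12},a_{21}\le1$.

Except when the Gaussian channel is discussed, all alphabets are finite and there are no input costs. Logarithms are to base 2, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$.

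The capacity region $\mathcal C$, under average error probability, is the closure of the set of pairs with $nR_k\le I(X_k^n;Y_k^n)$, $k=1,2$, for some $n$ and some independent inputs [4]. Let

$$C_1=\max_{x_2,\,p(x_1)}I(X_1;Y_1|X_2=x_2),\qquad R_2^{\rm c}=\max\{R_2:(C_1,R_2)\in\mathcal C\}.$$

The pair $(C_1,R_2^{\rm c})$ is a corner point. The other corner is treated by interchanging the users. Two questions, adapted from [1], guide this work.

**Question 1.** How much of $R_2^{\rm c}$ is achieved by Han–Kobayashi coding?

**Question 2.** Can receiver 1 always decode both messages at the corner point?

### 1.1 On the Corner Points of Weak Gaussian Channels

Costa's conjecture [5] states that $R_2^{\rm c}=\frac12\log\bigl(1+\frac{a_{12}P_2}{1+P_1}\bigr)$, a rate at which receiver 1 decodes both messages. Sason [1] derived bounds that establish this in the limit of large powers. He listed the semi-deterministic class as a direction for further research.

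Polyanskiy and Wu [6] proved the conjecture for all powers (see also [7], [8]). They also gave a discrete version of their coupling argument and applied it to an additive one-sided channel. For weak Gaussian channels, therefore, HK coding achieves all of $R_2^{\rm c}$, and the answer to Question 2 is yes.

### 1.2 On the Han–Kobayashi Region

The region $\mathcal R_{\rm HK}\subseteq\mathcal C$ [9], in the form of [10], consists of the non-negative pairs satisfying

$$\begin{aligned}
R_1&\le I(X_1;Y_1|U_2,Q) &&\text{(2a)}\\
R_2&\le I(X_2;Y_2|U_1,Q) &&\text{(2b)}\\
R_1+R_2&\le I(X_1,U_2;Y_1|Q)+I(X_2;Y_2|U_1,U_2,Q) &&\text{(2c)}\\
R_1+R_2&\le I(X_2,U_1;Y_2|Q)+I(X_1;Y_1|U_1,U_2,Q) &&\text{(2d)}\\
R_1+R_2&\le I(X_1,U_2;Y_1|U_1,Q)+I(X_2,U_1;Y_2|U_2,Q) &&\text{(2e)}\\
2R_1+R_2&\le I(X_1,U_2;Y_1|Q)+I(X_1;Y_1|U_1,U_2,Q)+I(X_2,U_1;Y_2|U_2,Q) &&\text{(2f)}\\
R_1+2R_2&\le I(X_2,U_1;Y_2|Q)+I(X_2;Y_2|U_1,U_2,Q)+I(X_1,U_2;Y_1|U_1,Q) &&\text{(2g)}
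\end{aligned}$$

for some law under which $(U_1,X_1)$ and $(U_2,X_2)$ are independent given $Q$. The auxiliary alphabets can be bounded, so the region is compact. Define

$$R_2^{\rm HK}=\max\{R_2:(C_1,R_2)\in\mathcal R_{\rm HK}\},\qquad g_k=\max_{p(x_k)}I(X_k;T_k|T_k'),$$

where $T_k'$ is a conditionally independent copy of $T_k$ given $X_k$.

The HK region is optimal when the interference signals are deterministic [11], and for a class of one-sided channels [12]. On every semi-deterministic channel it is within $\max\{g_1,g_2\}$ bits per user of $\mathcal C$ [2]. That approximation lowers $R_1$, so it does not compare $R_2^{\rm HK}$ with $R_2^{\rm c}$.

In the other direction, Nair, Xia and Yazdanpanah [13] found binary channels on which two-letter codes beat the HK region by a small margin. Gaussian HK inputs are now known to be suboptimal on a Gaussian channel [14]. Peng showed that no algorithm approximates the sum capacity of all discrete one-sided channels to within one bit (see the account in [15, Section 1]). These results do not address the corner points of weak semi-deterministic channels.

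### 1.3 Organization of this paper

Section 2 proves that every weak semi-deterministic channel satisfies $R_2^{\rm HK}\ge\max\{(1-1/e)R_2^{\rm c},\,R_2^{\rm c}-g_2\}$. Section 3 shows that the second bound has the right order, that the constant in the first is exact, and that the first fails without weakness. Its weak examples also answer Question 2 in the negative. Section 4 concludes the paper.

## 2. On the Corner Points of a Weak Semi-Deterministic Channel

Put

$$\Psi(r)=\max\{(1-1/e)\,r,\ r-g_2\},\qquad \eta(\varepsilon)=h(\sqrt\varepsilon)+\sqrt\varepsilon\,\log\max\{|\mathcal Y_1|,|\mathcal Y_2|\}.$$

**Theorem 1.** *Consider a weak semi-deterministic channel with finite alphabets. If $(R_1,R_2)\in\mathcal C$ and $R_1\ge C_1-\varepsilon$ with $0\le\varepsilon<\frac14$, then*

$$\bigl([R_1-\eta(\varepsilon)]^+,\ [\Psi(R_2)-2\eta(\varepsilon)]^+\bigr)\in\mathcal R_{\rm HK}.$$

*In particular,*

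$$\max\Bigl\{\Bigl(1-\frac1e\Bigr)R_2^{\rm c},\ R_2^{\rm c}-g_2\Bigr\}\le R_2^{\rm HK}\le R_2^{\rm c}.\tag{3}$$

The main step is the following lemma, which does not require weakness.

**Lemma 1.** *Let $X_1^n$ and $X_2^n$ be independent inputs to a semi-deterministic channel, and let $r_k=\frac1nI(X_k^n;Y_k^n)$. If the letters of $X_1^n$ are independent, then $(r_1,\Psi(r_2))\in\mathcal R_{\rm HK}$.*

*Proof.* Write $X_i,T_i,Y_i$ for $X_{2,i},T_{2,i},Y_{2,i}$, and let $T^{\setminus i}=(T_j)_{j\ne i}$. Given $X^n$, the $2n$ variables $T_i,Y_i$ are independent, and the law of each depends only on $X_i$. Hence, for any collection $O$ of these variables that omits $T_i$,

$$I(X^n;T_i|O)=I(X_i;T_i|O)=H(T_i|O)-H(T_i|X_i),\tag{4}$$

and this quantity does not increase when $O$ is enlarged. The same holds with $Y_i$ in place of $T_i$.

*Step 1: a family of HK points.* Call $(U_i)_{i\le n}$ admissible if, for every $i$:

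- $U_i$ includes $T^{\setminus i}$;
- $U_i\to X_i\to T_i$ is a Markov chain;
- $(U_i,X_i,T_i)$ is independent of $(X_{1,i},T_{1,i})$.

For such a choice, set

$$c=\frac1nI(X^n;T^n),\qquad \phi=\frac1n\sum_i\bigl[I(X_i;Y_i|U_i)-I(X_i;T_i|U_i)\bigr].$$

Evaluate (2a)–(2g) with $Q$ a uniform time index, no auxiliary variable for user 1, and $U_Q$ as that of user 2. Then (2a)–(2c) imply the other four inequalities.

The independence of the letters of $X_1^n$ and the injectivity of $f_1$ give

$$nr_1\le\sum_iI(X_{1,i};Y_1^n|X_1^{\setminus i})=\sum_iI(X_{1,i};Y_{1,i},T^{\setminus i})\le\sum_iI(X_{1,i};Y_{1,i}|U_i).$$

By (4), $nr_2\le\sum_iI(X_i;Y_i)$. Finally,

$$I(X_{1,i},U_i;Y_{1,i})=I(X_{1,i},X_i;Y_{1,i})-I(X_i;T_i|U_i),$$

$$\sum_iI(X_{1,i},X_i;Y_{1,i})\ge I(X_1^n,X^n;Y_1^n)=n(r_1+c).$$

The right sides of (2a), (2b) and (2c) are thus at least $r_1$, $r_2$ and $r_1+c+\phi$. Since $\Psi(r_2)\le r_2$, it remains to find an admissible choice with $c+\phi\ge\Psi(r_2)$.

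*Step 2: the additive bound.* Take $U_i=(T^{\setminus i},T_i')$. Then $I(X_i;T_i|U_i)\le g_2$. By (4),

$$\sum_iI(X_i;Y_i|U_i)=\sum_iI(X_i;Y_i|T^n)\ge I(X^n;Y^n|T^n)\ge n(r_2-c).$$

Hence $c+\phi\ge r_2-g_2$.

*Step 3: the multiplicative bound.* Let $S\subseteq[n]$ contain each index independently with probability $\beta$, independently of all other variables. Take $U_i=(T^{\setminus i},S\setminus i,Y_{S\setminus i})$, and denote the resulting $\phi$ by $\phi(\beta)$. Consider the polynomials

$$u(\beta)=\frac1n\mathbb E_S\,I(X^n;T^n,Y_S),\qquad v(\beta)=\frac1n\mathbb E_S\,I(X^n;Y_S).$$

Here $u(0)=c$ and $u(1)\ge r_2$. By (4), $I(X^n;Y_S)\ge\sum_{i\in S}I(X^n;Y_i|Y^{i-1})$, so $v(\beta)\ge\beta r_2$.

Differentiating $u$ and expanding $I(X_i;T_i,Y_i|U_i)$ in two ways gives

$$u'(\beta)=\frac1n\sum_iI(X_i;Y_i|T_i,U_i)=\phi(\beta)+\frac1n\sum_iI(X_i;T_i|Y_i,U_i).$$

For each fixed $S$, (4) also gives

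$$\sum_iI(X_i;T_i|T^{\setminus i},Y_{S\cup\{i\}})\le\sum_iI(X_i;T_i|T^{i-1},Y_S)=I(X^n;T^n|Y_S).$$

The average of the right side over $S$ is $n(u-v)$. Therefore

$$u'(\beta)\le\phi(\beta)+u(\beta)-\beta r_2.\tag{5}$$

Multiply by $e^{-\beta}$ and integrate over $[0,1]$, using $\int_0^1\beta e^{-\beta}d\beta=1-2/e$. This yields

$$\Bigl(1-\frac1e\Bigr)r_2\le c+\int_0^1e^{-\beta}\phi(\beta)\,d\beta\le c+\max\Bigl\{0,\ \max_\beta\phi(\beta)\Bigr\}.$$

The value $\phi=0$ is attained by the admissible choice $U_i=(T^{\setminus i},X_i)$. Hence some admissible choice has $c+\phi\ge(1-1/e)r_2$. ∎

*Proof of Theorem 1.* We use the coupling method of [6, Section 4], which rests on two facts.

- By Marton's inequality [16], if $P'$ is a product law on $n$ letters, then $P$ and $P'$ can be coupled so that the expected fraction of unequal letters is at most $\sqrt{D_{\rm KL}(P\|P')/n}$.
- By Fano's inequality, if this expected fraction is at most $d\le\frac12$ on an alphabet $\mathcal A$, then the entropies differ by at most $n[h(d)+d\log|\mathcal A|]$.

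Fix $\varepsilon'>0$ with $\varepsilon''=\varepsilon+\varepsilon'\le\frac14$. Choose independent inputs with $I(X_k^n;Y_k^n)\ge n(R_k-\varepsilon')$. Let $\tilde X_1^n$ be independent of $X_2^n$ and have independent letters with the same marginals as $X_1^n$. A tilde marks the signals obtained when it replaces $X_1^n$.

Given $X_2^n$, the law of $\tilde Y_1^n$ is the product of the marginals of the law of $Y_1^n$. Consequently,

$$D_{\rm KL}\bigl(P_{Y_1^n|X_2^n}\,\|\,P_{\tilde Y_1^n|X_2^n}\,\big|\,P_{X_2^n}\bigr)=\sum_iI(X_{1,i};Y_{1,i}|X_{2,i})-I(X_1^n;Y_1^n|X_2^n)\le n\varepsilon''.$$

Couple the two outputs conditionally on $X_2^n$ and apply Jensen's inequality. This gives $|H(Y_1^n)-H(\tilde Y_1^n)|\le n\eta(\varepsilon'')$.

By weakness and data processing, $D_{\rm KL}(P_{T_1^n}\|P_{\tilde T_1^n})\le n\varepsilon''$ as well. Couple $T_1^n$ and $\tilde T_1^n$ independently of $X_2^n$. Then $Y_2^n$ and $\tilde Y_2^n$ disagree only where the interference signals do. So $H(T_1^n)$ and $H(Y_2^n)$ each change by at most $n\eta(\varepsilon'')$.

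By (1), the inputs $(\tilde X_1^n,X_2^n)$ have

$$r_1\ge R_1-\varepsilon'-\eta(\varepsilon''),\qquad r_2\ge R_2-\varepsilon'-2\eta(\varepsilon'').$$

Apply Lemma 1 and let $\varepsilon'\to0$, noting that $\Psi$ is increasing and 1-Lipschitz and that $\mathcal R_{\rm HK}$ is closed. The case $\varepsilon=0$ gives (3). ∎

**Remark 1.** Only the weakness condition on $T_1$ was used. Thus (3) also holds for every finite semi-deterministic channel in which user 1 causes no interference.

**Remark 2.** Conditioning on all other output letters is the device behind extrinsic-information area theorems [17]. Differentiating over a random subset, to obtain an inequality such as (5), follows the analysis of the continuous greedy algorithm for submodular maximization [18].

## 3. The Excess Rate of the Corner Point w.r.t. the Han–Kobayashi Region

Let $\Gamma=R_2^{\rm c}-R_2^{\rm HK}$. For weak channels, Theorem 1 states that

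$$\Gamma\le\min\{R_2^{\rm c}/e,\ g_2\}.$$

This section constructs channels with large $\Gamma$. In the weak examples, the interference is harmful only in rare time slots. Its harmful part can be computed from the other slots, although the interfering message cannot be decoded.

### 3.1 An Upper Bound on the HK Rate for Weak Channels

The following lemma uses the constraint on $2R_1+R_2$, as does the proof of [1, Theorem 1].

**Lemma 2.** *On a weak semi-deterministic channel, let $(R_1,R_2)$ satisfy (2a)–(2g) with $R_1\ge C_1-\varepsilon$, and write $U=U_2$. Then*

$$I(X_1;Y_1|U,Q)\ge C_1-\varepsilon,\tag{6}$$

$$R_2\le I(U;T_2|Q)+I(X_2;Y_2|U,Q)+2\varepsilon.\tag{7}$$

*Proof.* Inequality (6) follows from (2a). The first term on the right of (2f) is at most $C_1+I(U;T_2|Q)$. By weakness, the second is at most

$$I(X_1;Y_1|U_1,X_2,Q)=I(X_1;Y_1|X_2,Q)-I(U_1;Y_1|X_2,Q)\le C_1-I(U_1;T_1|Q).$$

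The third equals $I(X_2;Y_2|U,Q)+I(U_1;T_1|Q)$. Adding the three gives (7). ∎

We also need a collision estimate of the kind used in leftover hashing [19]. Let $B$ have law $P$, and let $F$ be an independent random function. Jensen's inequality over $F$ gives

$$H(F(B)|F)\ge-\sum_bP(b)\log\sum_{b'}P(b')\Pr[F(b')=F(b)].\tag{8}$$

### 3.2 A Lower Bound on $\Gamma$ from an Explicit Channel

**Theorem 2.** *Let $q\ge3$ be a prime power, and let $L=\log q$. There is a weak semi-deterministic channel with $g_1,g_2\le\frac32L$ and $R_2^{\rm c}\ge\frac98L$ on which every HK pair with $R_1\ge C_1-\varepsilon$, for any $\varepsilon\ge0$, satisfies*

$$R_2\le\tfrac{17}{16}L+18\varepsilon+2.\tag{9}$$

*In particular, $\Gamma\ge L/16-2$.*

*Proof.* The inputs are $X_1=(A,Z)\in\mathbb F_q\times\mathbb F_q^3$ and $X_2=B=(B_0,B_1,B_2)\in\mathbb F_q^3$. Write $B(s)=B_0+B_1s+B_2s^2$. A state $s$ equals $0$ with probability $\delta=1/32$, and is otherwise uniform on $\mathbb F_q\setminus\{0\}$. Set

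$$\begin{aligned}
T_2&=(s,B(s)), & Y_1&=(Z,T_2) &&\text{if } s\ne0,\\
T_2&=(0,B), & Y_1&=(Z,0,B_0+A,B_1,B_2) &&\text{if } s=0.
\end{aligned}$$

With an independent fair bit $E$, let $T_1=(E,EZ)$ and $Y_2=(E,B+EZ)$.

This channel is semi-deterministic. It is weak because $Y_1$ contains $Z$, and because $Y_2$ determines $B$ once $X_1$ is known. Moreover, $C_1=(3+\delta)L$, $g_1\le\frac32L$, and $g_2\le\max I(X_2;T_2)\le\frac{17}{16}L$.

*Achievability.* User 1 sends two independent uniform letters. User 2 sends a uniform $(B_0,B_1,B_2)$ followed by $(B_2,B_1,B_0)$.

Suppose that a slot has $s=0$. It reveals the last two coefficients sent in it. The remaining coefficient is the leading coefficient of the other slot. If the other slot has state $0$, it reveals that coefficient directly. Otherwise the coefficient is obtained from the polynomial value observed there.

Receiver 1 thus recovers $A$ whenever $s=0$, so $I(X_1^2;Y_1^2)=2C_1$. Receiver 2 learns $B$ unless $E=1$ in both slots, so $I(X_2^2;Y_2^2)=\frac34\cdot3L$. Hence $R_2^{\rm c}\ge\frac98L$.

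*The HK bound.* Put $\zeta=3L-H(Z|Q)$ and $\xi=H(B_0|B_1,B_2,U,Q)$. Then

$$I(X_1;Y_1|U,Q)=H(Z|Q)+\delta\,I(A;B_0+A|Z,B_1,B_2,U,Q)\le C_1-\zeta-\delta\xi.$$

By (6), $\zeta+\xi\le32\varepsilon$. Therefore

$$I(X_2;Y_2|U,Q)\le\tfrac12H(B|U,Q)+\tfrac12\zeta\le\tfrac12H(B_1,B_2|U,Q)+16\varepsilon.\tag{10}$$

Let $\theta=H(B(s)|s,U,Q)$, computed conditionally on $s\ne0$. Since $\theta\le H(B|U,Q)$,

$$I(U;T_2|Q)\le(1-\delta)(L-\theta)+\delta(3L-\theta)=\tfrac{17}{16}L-\theta.\tag{11}$$

Now fix the values of $(U,Q)$. Let $p$ be the conditional probability of the realized pair $(B_1,B_2)$, which is at least that of the realized $B$. Distinct polynomials of degree at most two agree at no more than two points. For $s$ uniform on $\mathbb F_q\setminus\{0\}$, (8) therefore gives

$$\tfrac12H(B_1,B_2)-H(B(s)|s)\le\mathbb E\log\Bigl(\sqrt p+\frac{2}{(q-1)\sqrt p}\Bigr)\le\log\Bigl(1+\frac{2q}{q-1}\Bigr)\le2,$$

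where we used Jensen's inequality and $\mathbb E\,p^{-1/2}\le q$. Average over $(U,Q)$ and combine with (7), (10) and (11) to obtain (9). ∎

**Remark 3.** By (9), the pair $(C_1-t,\frac98L-t)$ lies outside $\mathcal R_{\rm HK}$ whenever $0\le t<(L-32)/304$. Thus the additive bound in (3) and the Telatar–Tse gap are both optimal up to a constant factor, even among weak channels.

**Remark 4.** If receiver 1 decodes both messages, then $R_2\le\max I(X_2;T_2)\le\frac{17}{16}L<R_2^{\rm c}$. This answers Question 2 in the negative.

### 3.3 A Tightening of the Lower Bound: The Constant $1-1/e$ Is Exact

**Theorem 3.** *Fix $N\ge2$, and let $D=N^N$. For every sufficiently large power of two $q$, there is a weak semi-deterministic channel with finite alphabets such that*

$$R_2^{\rm c}=D\log q,\qquad R_2^{\rm HK}\le\Bigl[1-\Bigl(1-\frac1N\Bigr)^N\Bigr]D\log q+O_N(\log\log q).$$

*Consequently, the infimum of $R_2^{\rm HK}/R_2^{\rm c}$ over weak finite-alphabet semi-deterministic channels with $R_2^{\rm c}>0$ equals $1-1/e$.*

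The construction uses a family of random linear maps and a coloring. We describe these first.

**The linear maps.** For $w\in[N]$, let $k_w=N^{N-w}(N-1)^{w-1}$. These are decreasing positive integers. Put $W_0=0$ and $W_w=k_1+\dots+k_w$. Then

$$W_w=D\bigl[1-(1-1/N)^w\bigr],\qquad W_w+(N-1)k_w=D.\tag{12}$$

For $t\in[k_1]$, let $\ell_t=\max\{w:k_w\ge t\}$. Thus $\ell_t\ge w$ exactly when $t\le k_w$, and $\sum_t\min\{w,\ell_t\}=W_w$.

Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree at most $D$ that vanish at $0$. Let $\mathcal B=\mathcal P^N$, and put $M=\log|\mathcal B|=ND\log q$. For $v=(v_1,\dots,v_N)\in\mathcal B$, let $w(v)$ be the number of nonzero components.

Choose distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Choose also disjoint sets $\Omega_{j,t}\subseteq\mathbb F_q\setminus\{0\}$, for $j\in[N]$ and $t\in[k_1]$, each of size at least $q/(2D)$. This is possible because there are $Nk_1=D$ sets.

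A *seed of type $j$* is an array $s=(s_{t,l})_{t\in[k_1],\,l\in[N]}$ with $s_{t,l}\in\Omega_{j,t}$. A random seed has independent uniform entries. Define the linear map $F_s:\mathcal B\to\mathbb F_q^{W_N}$ by

$$F_s(b)=\Bigl(\sum_{l=1}^N\alpha_l^{\,r}\,b_l(s_{t,l})\Bigr)_{t\in[k_1],\ 0\le r<\ell_t}.$$

Finally, let

$$\mathcal L_j=\{v\in\mathcal B:\ v_j\ne0,\ \deg v_j\le(N-1)k_{w(v)}\}.$$

**Lemma 3.**

1. *For $v\in\mathcal B$ and a random seed of any type, $\Pr[F_s(v)=0]\le(2D^2/q)^{W_{w(v)}}$.*
2. *Let $v\in\mathcal L_j$, and let $s^{(i)}$ be any seed of type $i$, for each $i\ne j$. Then $F_{s^{(i)}}(v)\ne0$ for some $i\neq j$.*

*Proof.* Write $w=w(v)$. For the first claim, fix $t$. Select $\min\{w,\ell_t\}$ nonzero components of $v$, and condition on the evaluation points of the others. A Vandermonde matrix is invertible, so the equations indexed by $t$ prescribe the value of each selected $v_l(s_{t,l})$.

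A nonzero member of $\mathcal P$ is nonconstant. It therefore takes a prescribed value with probability at most $D/|\Omega_{j,t}|\le2D^2/q$. Multiplying over the selected components and over $t$ proves the claim.

For the second claim, suppose that all the maps vanish at $v$. For $i\ne j$ and $t\le k_w$, the vector $(v_l(s^{(i)}_{t,l}))_l$ has at most $w$ nonzero entries. It satisfies $\ell_t\ge w$ Vandermonde equations, so it is zero. Hence $v_j$ has a root in each of $(N-1)k_w$ disjoint sets $\Omega_{i,t}$, and a further root at $0$. This contradicts the bound on its degree. ∎

**The coloring.** Put $K=2NM+1$.

**Lemma 4.** *There is a map $\chi:\mathcal B\setminus\{0\}\to[N]$ such that every subset of $\mathcal B$ with at least $K^3$ points has differences of all $N$ colors.*

*Proof.* Color independently and uniformly. A set is a Sidon set if its unordered pairs of distinct points have distinct sums; in characteristic two, sums and differences coincide. The probability that some Sidon set of size $K$ misses some color is at most

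$$N2^{MK}(1-1/N)^{K(K-1)/2}\le N(2/e)^{MK}<1.$$

Fix a coloring for which this does not happen. If $\mathcal A'$ is a maximal Sidon subset of a set $\mathcal A$, then every point of $\mathcal A$ is a sum of three points of $\mathcal A'$. So $|\mathcal A|\ge K^3$ implies $|\mathcal A'|\ge K$. ∎

Define $\mathcal V_j=\{v\in\mathcal L_j:\chi(v)=j\}$. These sets are pairwise disjoint. They are nonempty when $q\ge K^3$, which holds for large $q$. To see this, apply Lemma 4 to the vectors whose only possible nonzero component is the $j$th, with degree at most $(N-1)k_1$.

The next lemma is the key to the converse.

**Lemma 5.** *Let $B$ be a random element of $\mathcal B$ whose support has no two points differing by an element of $\mathcal V_j$. For an independent random seed $s$ of type $j$,*

$$H(B_j)\le H(F_s(B)|s)+\gamma,\qquad \gamma=N+3\log K+D\log(2D^2).$$

*Proof.* We first show that, for $S\subseteq[N]$ and $w=N-|S|$, the component $B_j$ takes at most $K^3q^{W_w}$ values given $B_S$. This is trivial if $j\in S$.

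Otherwise, fix $B_S$ together with the coefficients of $B_j$ of degree above $(N-1)k_w$. By (12), there are $W_w$ such coefficients. For each remaining possible value of $B_j$, pick one consistent point of the support. The difference $v$ of any two picked points has

$$v_j\ne0,\qquad w(v)\le w,\qquad \deg v_j\le(N-1)k_w\le(N-1)k_{w(v)}.$$

It thus lies in $\mathcal L_j$, and by hypothesis its color is not $j$. By Lemma 4, fewer than $K^3$ points were picked. This proves the assertion.

Now apply (8), grouping the points $b'$ by the set $S$ of components on which they agree with $b$. Let $P(\cdot)$ denote the relevant marginal or conditional law. By Lemma 3,

$$H(B_j)-H(F_s(B)|s)\le\mathbb E\log\sum_S\frac{P(B_S)}{P(B_j)}\Bigl(\frac{2D^2}{q}\Bigr)^{W_{N-|S|}}.$$

We have $P(B_S)/P(B_j)\le1/P(B_j|B_S)$. The expectation of the latter is the average number of values of $B_j$ given $B_S$, which is at most $K^3q^{W_{N-|S|}}$. Jensen's inequality now bounds the display by $\log\bigl(2^NK^3(2D^2)^D\bigr)=\gamma$. ∎

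*Proof of Theorem 3.* Let $X_2=(J,B)\in\mathcal X_2=[N]\times\mathcal B$, and identify $\mathcal X_2$ with the group $\mathbb Z_N\times\mathcal B$. Let $X_1=(A,Z)\in\{0,1\}\times\mathcal X_2$. Set

$$T_1=Z,\qquad Y_2=(B_J,\ X_2+Z).$$

With $\delta=1/M$, each slot is independently of one of two kinds. The kind is recorded in $T_2$ and $Y_1$.

- With probability $1-\delta$, the slot is *ordinary*. A random seed $s$ of type $J$ is drawn, $T_2=(J,s,F_s(B))$, and $Y_1=(Z,T_2)$.
- With probability $\delta$, the slot is *special*. A vector $V$ is drawn uniformly from $\mathcal V_J$, $T_2=(J,V,B)$, and $Y_1=(Z,J,V,B+AV)$.

The channel is semi-deterministic. It is weak because $Y_1$ contains $T_1$, and because $Y_2$ determines $X_2$ once $X_1$ is known. Also $C_1=\log|\mathcal X_2|+\delta$.

*The corner point.* Over $N$ slots, user 1 sends independent uniform letters. User 2 draws one uniform $B\in\mathcal B$ and sends $(1,B),\dots,(N,B)$. Receiver 2 reads $B_1,\dots,B_N$, so $\frac1NI(X_2^N;Y_2^N)=D\log q$.

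Receiver 1 recovers the bit $A_j$ of every special slot $j$, as follows.

- Suppose that slot $j$ is the only special one. For each $i\ne j$, the receiver knows $B+A_jV_j$ and $F_{s^{(i)}}(B)$, and hence $A_jF_{s^{(i)}}(V_j)$. By the second part of Lemma 3, this determines $A_j$.
- Suppose that another slot $i$ is special. Adding the two observations gives $A_iV_i+A_jV_j$. The vectors $V_i,V_j$ are nonzero and have different colors, so they are linearly independent over $\mathbb F_2$. This determines both bits.

Hence $I(X_1^N;Y_1^N)=NC_1$, and $R_2^{\rm c}\ge D\log q$.

Conversely, all independent inputs satisfy $I(X_1^n;Y_1^n)\le H(Z^n)+n\delta$. By (1), they also satisfy

$$I(X_2^n;Y_2^n)\le nD\log q+n\log|\mathcal X_2|-H(Z^n).$$

Adding these gives

$$R_1+R_2\le C_1+D\log q\quad\text{on }\mathcal C.\tag{13}$$

Thus $R_2^{\rm c}=D\log q$.

*The HK rate.* Apply Lemma 2 with $\varepsilon=0$. Here

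$$I(X_1;Y_1|U,Q)=H(Z|Q)+\delta\,I(A;B+AV|Z,J,V,U,Q).$$

By (6), the pair $(A,Z)$ is uniform given $Q$, and $A$ is a function of $(B+AV,Z,J,V,U,Q)$.

It follows that, given $(U,Q)$ and $J=j$, the support of $B$ has no two points $b$ and $b+v$ with $v\in\mathcal V_j$. Otherwise $(B,A)=(b,0)$ and $(B,A)=(b+v,1)$ would give the same observation when $V=v$. Lemma 5 therefore applies conditionally, and yields

$$H(B_J|J,U,Q)\le H(F_s(B)|s,J,U,Q)+\gamma.$$

Since $Z$ is uniform given $Q$,

$$I(X_2;Y_2|U,Q)=H(B_J|U,Q)\le\log N+H(B_J|J,U,Q).$$

Separating the two kinds of slots gives

$$I(U;T_2|Q)\le\log N+W_N\log q-H(F_s(B)|s,J,U,Q)+\delta M.$$

Substitution into (7) gives

$$R_2^{\rm HK}\le W_N\log q+\gamma+2\log N+1.$$

Since $\gamma=O_N(\log\log q)$, the claimed bound follows from (12). Letting first $q\to\infty$ and then $N\to\infty$, and using Theorem 1, identifies the infimum. ∎

**Remark 5.** On a weak Gaussian channel, the sum capacity exceeds the total rate at either corner; this is the excess rate $\Delta$ studied in [1]. By (13), the weak channels above have $\Delta=0$. The HK region can reach their sum capacity to within $\delta$, since treating interference as noise achieves $(C_1-\delta,D\log q)$. Its large loss in Theorem 3 is thus confined to the last $\delta$ bits of $R_1$. In Theorem 2, by contrast, the loss extends over a range of $R_1$ proportional to $\log q$.

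### 3.4 On Channels That Are Not Weak

The weakness assumption cannot be dropped from the multiplicative bound. In the following example, transmitter 1 acts as a rate-limited helper for receiver 2, as in the model of Ahlswede and Han [20].

**Proposition 1.** *For every integer $m\ge2$, there is a finite-alphabet semi-deterministic channel with $R_2^{\rm c}>0$ and $R_2^{\rm HK}/R_2^{\rm c}\le8\log(20m)/m$.*

*Proof.* Let $k=10m$ and $\rho=\log(2k)/k$. The inputs are $X_1=(A,Z)\in\mathbb Z_{2k}\times\{0,1\}$ and $X_2\in\{0,1\}$. Let $G_i$ denote a sum of $i$ independent fair bits. Let $\tilde Z$ equal $Z$ with probability $\rho$, and be erased otherwise. With $T_2$ constant and addition modulo $2k$, set

$$Y_1=A,\qquad T_1=(A+G_m,\tilde Z),\qquad Y_2=(X_2+A+G_m,\tilde Z).$$

User 1 achieves $C_1=\log(2k)$ by sending $A$ uncoded. Using an erasure code on $Z$, it also conveys to receiver 2 the sum of the symbols $A$ in all but an arbitrarily small fraction of the blocks of length $k$.

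User 2 repeats each coded bit over a block. Receiver 2 then obtains $kX_2+G_{km}$ modulo $2k$. By Chebyshev's inequality, this reveals the bit with error probability at most $m/k=0.1$. Hence $R_2^{\rm c}\ge(1-h(0.1))/k>1/(2k)$.

Now take an HK pair with $R_1=C_1$. We have

$$H(Y_2|Q)\le C_1+h(\rho)+\rho,\qquad H(T_1|U_1,Q)\ge H(A+G_m|U_1,Q)+h(\rho).$$

So (2d) implies $H(A+G_m|U_1,Q)-H(A|U_1,Q)\le\rho$. Put $O=(U_1,Q,\tilde Z)$. Since $I(A;\tilde Z|U_1,Q)\le\rho$, it follows that

$$H(A+G_m|O)-H(A|O)\le2\rho.$$

The increments of $i\mapsto H(A+G_i|O)$ are non-increasing, by data processing (cf. [21]). Thus an independent fair bit $X$ has $I(X;X+A+G_m|O)\le2\rho/m$. By concavity of mutual information, any other binary input law gives at most twice the value of the fair bit, for each value of $Q$. Inequality (2b) now yields $R_2\le4\rho/m$, which proves the claim. ∎

## 4. Summary and Outlook

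For weak semi-deterministic channels with finite alphabets, the single-letter HK region determines the corner rate to within a factor of $e/(e-1)$, and to within $g_2$ bits. The factor is exact in the worst case, and the additive bound is optimal up to a constant. The Gaussian conclusions of [1] and [6] therefore do not extend to this class in their exact form: the corner point may lie far outside the HK region, and the receiver of the user at capacity may be unable to decode the interfering message.

Three questions are left open.

1. Is there a single-letter formula for $R_2^{\rm c}$ on this class? Theorems 2 and 3 show that it would have to go beyond the HK region.
2. Does the worst-case fraction improve when the HK region is applied to a fixed number $k\ge2$ of channel uses?
3. Can the fraction $1-1/e$ be approached by channels whose loss at the corner also survives a back-off in $R_1$ proportional to $R_2^{\rm c}$?

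## References

[1] I. Sason, "On the corner points of the capacity region of a two-user Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1306.4934.

[2] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," *Proc. IEEE ISIT*, 2007.

[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[4] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inf. Theory*, Tsahkadsor, 1971.

[5] M. H. M. Costa, "On the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[6] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1504.04419.

[7] R. Bustin, H. V. Poor and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

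[8] O. Rioul, "At every corner: Determining corner points of two-user Gaussian interference channels," arXiv:1607.02699.

[9] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[10] H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, "On the Han–Kobayashi region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[12] N. Liu and A. Goldsmith, "Capacity regions and bounds for a class of Z-interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589.

[14] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778.

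[15] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[18] G. Călinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[19] R. Impagliazzo, L. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. ACM STOC*, 1989.

[20] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[21] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.
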